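# Lower Bounds on Test Sets for Sums of Discrete Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kobayashi, Murota and Weismantel proved that L♮-convex and M♮-convex functions on $\mathbf{Z}^n$ are cone superadditive. It follows that sums of such functions have finite test sets under linear constraints. This paper asks how small the $\ell_\infty$-radius of a test set can be. For unconstrained sums of $k\ge 3$ M♮-convex functions, with $k$ fixed, the least radius grows exponentially in $n$, with base $(1-o(1))\sqrt{k}$ as $k\to\infty$. For the unconstrained sum of one M♮-convex and one L♮-convex function it is $4^{n/5}$, up to a factor $O(n^3)$. For a single function of either kind under the worst totally unimodular constraints it is $3^{n/3}$, up to a factor of the same order. These lower bounds are attained by quadratic functions. The upper bounds follow from a theorem that determines the least radius, for every integer constraint matrix, up to a factor polynomial in $n$ and the number of summands.

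**Keywords:** discrete convex function, test set, local optimality, lower bound, cone superadditivity

## 1 Introduction

Local optimality criteria are among the basic tools of discrete convex analysis [12]. Suppose that $f$ is L♮-convex, M♮-convex, or a sum of two M♮-convex functions. Then every point of its domain that is not a minimizer can be improved by a step in $\{0,\pm1\}^n$. Longer steps become necessary when further summands or linear constraints are added. A set of steps that always suffices is called a *test set*, a notion going back to Graver [5].

Murota, Saito and Weismantel [13] obtained test sets for nonlinear objectives from the inequality

$$f(z+x)+f(z+y)\le f(z)+f(z+x+y). \tag{1.1}$$

If $\mathbf{R}^n$ is covered by finitely many pointed rational polyhedral cones, and (1.1) holds for $x,y$ in any one of them, then the Hilbert bases of the cones form a test set. Kobayashi, Murota and Weismantel [8] showed that one family of cones serves all L♮-convex functions and another serves all M♮-convex functions. Since (1.1) is linear in $f$, their result covers sums as well.

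Our purpose is to find out how far the resulting optimality criteria can be improved. For sums of arbitrarily many M♮-convex functions no improvement is possible: the test set of [8] is the unique minimal one, and it has radius $n^{(1/2+o(1))n}$ in the unconstrained case (Theorem 3.3). For a fixed number of summands a much smaller radius suffices, but it is still exponential in the cases below, which are our main results. Here $q$ is any prime power less than $k$, and $c_q>0$ depends only on $q$.

| Objective | Constraints | Lower bound on radius | Upper bound on radius | Theorem |
|---|---|---|---|---|
| sum of $k\ge3$ M♮-convex | none | $c_q\,(q-\ln q)^{n/2}$ | $4n^3k^{(n+1)/2}$ | 3.1 |
| M♮-convex plus L♮-convex | none | $4^{\lfloor n/5\rfloor}$ | $9n^3\,4^{n/5}$ | 4.1 |
| one M♮- or one L♮-convex, $n\ge4$ | worst totally unimodular | $3^{\lfloor (n-1)/3\rfloor}$ | $4n^3\,3^{n/3}$ | 4.2 |

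The proofs have two parts. First, the least radius is shown to agree, up to a polynomial factor, with the largest entry of certain integer vectors that we call circuits (Theorem 2.2). Thus general M♮-convex functions need only polynomially longer steps than quadratic ones. Second, we estimate the largest circuits. For $k$ summands we construct them from a chain of finite affine planes. For an M♮-convex plus an L♮-convex function, the rate $4^{1/5}$ comes from combining Hadamard's inequality with a divisibility argument.

For separable convex objectives, bounds in terms of subdeterminants or Graver bases are well known [6, 7], and our use of extreme rays follows Cook, Gerards, Schrijver and Tardos [2]. Proximity under scaling is known for one M-convex function [11] and for the sum of two [14]. For matroid bases, Eisenbrand, Rohwedder and Węgrzycki [3] proved sensitivity and proximity bounds for feasibility under few linear constraints, and Liu, Oki and Xu [9] proved a sharp weighted proximity bound under group constraints. Maggiar and Candogan [10] treat linearly coupled M-convex functions, allowing a bounded violation of the constraints. It is folklore that chains of equations such as $x_{i+1}=2x_i$ force exponentially long steps. We are not aware of earlier matching rates for any of the classes in the table.

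Section 2 defines circuits and states the reduction to them. Section 3 treats sums of M♮-convex functions, and Section 4 treats mixed sums and totally unimodular constraints. The reduction is proved in Section 5, and Section 6 lists what remains open. One estimate is deferred to the Appendix.

## 2 Test Sets and Circuits

### 2.1 Preliminaries

Put $V=\{1,\dots,n\}$. We write $\chi_X$ for the characteristic vector of $X\subseteq V$, $\chi_i$ for a unit vector, $x(X)=\sum_{i\in X}x_i$, and $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. An integer vector is *primitive* if its entries have greatest common divisor 1. A *subpartition* is a possibly empty family of disjoint nonempty subsets of $V$.

Let $f:\mathbf{Z}^n\to\mathbf{R}\cup\{+\infty\}$ have nonempty domain. It is *M-convex* if it has the following property.

> **(M-EXC)** Whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$, some $j$ with $x_j<y_j$ satisfies
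> $$f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j)\le f(x)+f(y).$$

It is *M♮-convex* if it becomes M-convex when a variable $x_0$, constrained to equal $-x(V)$, is adjoined. It is *L♮-convex* if $f(x-x_0\mathbf 1)$ is submodular in $(x_0,x)$. We use the following facts from [12, Chapters 6 and 7].

- Both classes are closed under adding a separable convex function, in particular under restriction to an integer box, provided that the domain stays nonempty.
- For univariate convex functions $\varphi_X,\varphi_{ij}$ and a subpartition $\mathcal P$, the function $\sum_{X\in\mathcal P}\varphi_X(x(X))$ is M♮-convex and $\sum_{i,j}\varphi_{ij}(x_i-x_j)$ is L♮-convex.
- If $f$ belongs to either class and has finite domain, its convex closure $\bar f$ is a polyhedral function of the corresponding continuous class, and $\bar f=f$ on $\mathbf{Z}^n$.

Vectors $x,y$ are *M-compatible* if $x(X)y(X)\ge0$ for all $X\subseteq V$. They are *L-compatible* if $(x_i-x_j)(y_i-y_j)\ge0$ for all $0\le i,j\le n$, where $x_0=y_0=0$.

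**Theorem 2.1** ([8, Theorems 4.2 and 3.3]). *Inequality (1.1) holds for $z\in\operatorname{dom}f$ in each of the following cases.*

1. *$f$ is M♮-convex on $\mathbf{Z}^n$, and $x,y$ are M-compatible integer vectors.*
2. *$f$ is polyhedral L♮-convex on $\mathbf{R}^n$, and $x,y$ are L-compatible.*

### 2.2 Reduction to circuits

Let $A$ be an integer matrix with $n$ columns. For $z\in\operatorname{dom}f$, consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=Az,\ x\in\mathbf{Z}^n. \tag{2.1}$$

Bounds on the variables may be included in $f$. A set $T\subseteq\mathbf{Z}^n\cap\ker A$ is a *test set* for a class of functions if, for every $f$ in the class and every $z\in\operatorname{dom}f$ that is not optimal in (2.1), some $h\in T$ satisfies $f(z+h)<f(z)$.

For $k\ge0$ and $\ell\in\{0,1\}$ with $k+\ell\ge1$, let $\mathcal F_{k,\ell}$ be the class of sums of $k$ M♮-convex and $\ell$ L♮-convex functions. Larger $\ell$ gives nothing new, since L♮-convexity is preserved by sums. Let $\rho_{k,\ell}(A)$ be the least $r\ge0$ such that $\mathcal F_{k,\ell}$ has a test set contained in $[-r,r]^n$.

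Each subpartition $\mathcal P$ defines an *M-subspace* and an *L-subspace*, namely

$$\{x\in\mathbf{R}^n\mid x(X)=0\ (X\in\mathcal P)\}\qquad\text{and}\qquad\operatorname{span}\{\chi_X\mid X\in\mathcal P\}.$$

Equivalently, an L-subspace is defined by equations of the forms $x_i=x_j$ and $x_i=0$. A *circuit of type $(k,\ell)$* is a primitive integer vector that spans the intersection of $\ker A$ with some $k$ M-subspaces and $\ell$ L-subspaces. Let $\gamma_{k,\ell}(A)$ be the largest $\ell_\infty$-norm of such a circuit, or 0 if there is none. When $A=0$ we write $\rho_{k,\ell}(n)$ and $\gamma_{k,\ell}(n)$.

**Theorem 2.2.** *For every integer matrix $A$ with $n$ columns,*

$$\gamma_{k,\ell}(A)\ \le\ \rho_{k,\ell}(A)\ \le\ 4(k+\ell)\,n^3\,\gamma_{k,\ell}(A).$$

*Moreover, every test set for the strictly convex quadratic members of $\mathcal F_{k,\ell}$ contains all circuits of type $(k,\ell)$.*

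The upper bound is proved in Section 5.

*Proof of the lower bound and the last assertion.* Let $g$ be a circuit. For the $s$th subspace defining $g$, let $Q_s$ be the sum of the squares of its defining forms $x(X)$, or $x_i-x_j$ and $x_i$. For $0<\varepsilon<\|g\|_2^{-2}$, the function

$$f(x)=\sum_s Q_s(x)+\varepsilon\|x-g\|_2^2 \tag{2.2}$$

belongs to $\mathcal F_{k,\ell}$, and $f(g)<f(\mathbf 0)<1$. Suppose that $x\in\mathbf{Z}^n\cap\ker A$ and $f(x)<f(\mathbf 0)$. The nonnegative integers $Q_s(x)$ must all vanish, so $x=tg$ for an integer $t$. Then $(t-1)^2<1$. Hence $g$ is the only improving step at $\mathbf 0$. □

Two elementary observations will be used repeatedly. If a primitive vector spans the kernel of an integer matrix of full row rank, its entries are bounded in absolute value by the corresponding maximal minors. Also, an example can be padded with extra variables, since either kind of subspace can force them to vanish.

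## 3 Sums of M-convex Functions

### 3.1 A fixed number of summands

**Theorem 3.1.** *For each prime power $q$ there is $c_q>0$ such that, for all $k\ge q+1$ and $n\ge1$,*

$$c_q\,q^{\,qn/(2q+2)}\ \le\ \rho_{k,0}(n)\ \le\ 4n^3k^{(n+1)/2}.$$

Since $q^{q/(q+1)}=q\,e^{-(\ln q)/(q+1)}\ge q-\ln q$, the theorem gives

$$\sqrt{q-\ln q}\ \le\ \liminf_{n\to\infty}\rho_{k,0}(n)^{1/n}\ \le\ \limsup_{n\to\infty}\rho_{k,0}(n)^{1/n}\ \le\ \sqrt k .$$

By the prime number theorem we may take $q=(1-o(1))k$, so the two bounds are asymptotically equal as $k\to\infty$.

By a *$k$-system* we mean a system of equations $x(X)=0$, each having one of $k$ colors, such that no variable occurs in two equations of the same color. Its solution space is an intersection of $k$ M-subspaces. A color is *free* at a variable if no equation of that color contains the variable.

**Lemma 3.2.** *Let $k\ge3$, and let $S$ be an integer matrix with $p$ columns. Suppose that each of the variables $x_1,\dots,x_p$ of a $k$-system has a free color. Then the system can be enlarged to a $k$-system whose solutions correspond bijectively, by deleting the new variables, to the old solutions with $S(x_1,\dots,x_p)^\top=\mathbf 0$. The number of new variables is bounded in terms of $S$ alone.*

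*Proof.* If a color is free at a variable $x$, we may add a variable $y$ and the equation $x+y=0$ in that color. The new variable has $k-1\ge2$ free colors, so this step can be applied to it twice. By growing a binary tree we obtain as many leaves equal to $x$, and as many equal to $-x$, as we wish.

Extend each leaf by two successive steps, the second in a color other than 1. This gives a variable of the same value at which color 1 is free. A row $\sum_i s_ix_i=0$ of $S$ can now be written as one equation of color 1, using $|s_i|$ copies of $\operatorname{sign}(s_i)x_i$ reserved for that row. □

Incidence matrices of designs are a classical source of large determinants [15]. A large determinant need not give a large circuit, however, because the maximal minors may have a large common factor. We avoid this loss by connecting the eigenvectors of such a matrix in series, so that the product of all its eigenvalues is realized along a single line.

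*Proof of Theorem 3.1.* A circuit is determined by $n-1$ independent equations of a $k$-system. Their matrix has at most $k$ ones in each column, so Hadamard's inequality gives $\gamma_{k,0}(n)\le k^{(n-1)/2}$. The upper bound follows from Theorem 2.2.

For the lower bound we may assume $k=q+1$. Put $P=\mathbf F_q^2\setminus\{0\}$, $m=q^2-1$, and $[v,u]=v_1u_2-v_2u_1$. Let $r$ be a positive multiple of 4. We take variables $x_t(u)$, for $0\le t\le r$ and $u\in P$, and equations

$$x_{t-1}(v)+\sum_{u:\,[v,u]=1}x_t(u)=0\qquad(1\le t\le r,\ v\in P). \tag{3.1}$$

Color equation $(t,v)$ by the line $\mathbf F_qv$. There are $q+1$ colors.

In color $\mathbf F_qu$, the variable $x_t(u)$ can occur only in equation $(t+1,u)$. Any other line through the origin contains exactly one $v$ with $[v,u]=1$, and in that color $x_t(u)$ can occur only in equation $(t,v)$. Hence (3.1) is a $k$-system, and every variable with $t=0$ or $t=r$ has a free color.

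Write (3.1) as $x_{t-1}=-Nx_t$, and let $R$ be the permutation matrix of $u\mapsto-u$. Then $N^\top=NR=RN$. Therefore $G=NN^\top$ satisfies $G^2=N^4$, and

$$x_0=G^{r/2}x_r. \tag{3.2}$$

The entry $G_{vv'}$ counts the solutions $u$ of $[v,u]=[v',u]=1$. It is $q$ if $v=v'$, it is 0 if $v,v'$ are distinct and proportional, and it is 1 otherwise. Thus $G=qI+J-K$, where $J$ is the all-one matrix and $K$ is block diagonal with $q+1$ all-one blocks of order $q-1$. The eigenvalues of $G$ are:

- $q^2$ on the constant vectors;
- $1$ on the $q$-dimensional space of vectors that are constant on each block and have sum zero;
- $q$ on the $(q+1)(q-2)$-dimensional space of vectors with sum zero on each block.

In particular, $\det G=q^{q(q-1)}$.

Fix a basis $e_1,\dots,e_m$ of $\mathbf{R}^P$ consisting of integer eigenvectors of $G$, with eigenvalues $\theta_1,\dots,\theta_m$. Use Lemma 3.2 to impose

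$$e_{i+1}^\top x_r=e_i^\top x_0\qquad(1\le i<m). \tag{3.3}$$

The number of additional variables is bounded independently of $r$.

By (3.2) we have $e_i^\top x_0=\theta_i^{r/2}e_i^\top x_r$. Hence (3.3) determines $x_r$, and with it all variables, from the freely chosen number $e_1^\top x_r$. The solution space is therefore a line, on which

$$e_m^\top x_0=(\det G)^{r/2}\,e_1^\top x_r .$$

For the circuit spanning this line, $e_1^\top x_r$ is a nonzero integer. So the circuit has an entry of absolute value at least $q^{q(q-1)r/2}/\|e_m\|_1$.

With $n$ variables available and $n$ large, we can take $r=n/(q^2-1)-O_q(1)$. Theorem 2.2 now gives the lower bound. The remaining values of $n$ are covered by decreasing $c_q$. □

### 3.2 Arbitrarily many summands

An *M-cone* is obtained by imposing one of $x(X)\ge0$ and $x(X)\le0$ for each $X\subseteq V$. Let $H(A)$ be the union of the Hilbert bases of $C\cap\ker A$ over all M-cones $C$. This is the test set supplied by [8].

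We record for comparison that it is optimal when the number of summands is unrestricted. Part (1) adapts the usual minimality argument for Graver bases. The radius in part (2) follows from the theorem of Alon and Vu [1] that the largest absolute value of an entry of the inverse of a nonsingular 0/1 matrix of order $n$ is $n^{(1/2+o(1))n}$.

**Theorem 3.3.**

1. *$H(A)$ is the unique minimal test set for the class of all finite sums of M♮-convex functions.*
2. *For $A=0$, it has radius $n^{(1/2+o(1))n}$ and cardinality $n^{\Theta(n^2)}$.*
3. *For $A=0$ and fixed $k\ge3$, the least cardinality of a test set for $\mathcal F_{k,0}$ is $2^{\Theta(n^2)}$.*

*Proof.* (1) An improving step $x$ at $z$ is a sum of Hilbert basis elements $h_j$ of one cone. By Theorem 2.1,
$$\sum_j\big(f(z+h_j)-f(z)\big)\le f(z+x)-f(z)<0,$$
so $H(A)$ is a test set.

Conversely, let $h$ belong to the Hilbert basis of $C\cap\ker A$. Let $\varphi_X$ be the distance to the interval with endpoints $0$ and $h(X)$, and put
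$$f(x)=\sum_{X\subseteq V}\varphi_X(x(X))+\varepsilon\|x-h\|_2^2,\qquad 0<\varepsilon<\|h\|_2^{-2}.$$
For an improving step $x$ at $\mathbf 0$, all $\varphi_X(x(X))$ vanish. Then both $x$ and $h-x$ lie in $C\cap\ker A$, which forces $x=h$. Since $h$ is improving, every test set contains it.

(2), (3) The primitive generators of the extreme rays of an M-cone have norm at most $n^{n/2}$. By Carathéodory's theorem, its Hilbert basis elements have norm at most $n^{n/2+1}$. Appending a suitable unit column to an Alon–Vu matrix of order $n-1$ gives a circuit of type $(n,0)$ with norm $n^{(1/2-o(1))n}$. This proves the assertion on the radius. Both upper bounds on cardinality follow by counting the integer points in a cube.

For the lower bounds on cardinality, take a circuit $g$ in $\lfloor n/2\rfloor$ variables with $g_1=\|g\|_\infty=D$. Replace its first variable, in all defining equations, by a sum of $d=\lceil n/2\rceil+1$ variables. Let $h$ arise from $g$ by writing $D$ as a sum of $d$ nonnegative integers.

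Form (2.2) with the new equations and with $h$ in place of $g$, and restrict it to the box with corners $\mathbf 0$ and $h$. An improving step at $\mathbf 0$ becomes $tg$ with $t\in\{0,1\}$ when the $d$ variables are added together. Within the box, this leaves $h$ as the only improving step. Every test set thus has at least $\binom{D+d-1}{d-1}\ge(D/d)^{d-1}$ elements. We may take $D=n^{\Omega(n)}$ in (2), and $D=2^{\Omega(n)}$ in (3) by the proof of Theorem 3.1. □

## 4 Mixed Sums and Unimodular Constraints

### 4.1 An M-convex plus an L-convex function

**Theorem 4.1.** *For all $n\ge1$,*
$$4^{\lfloor n/5\rfloor}\ \le\ \rho_{1,1}(n)\ \le\ 9n^3\,4^{n/5}.$$

*Proof.* Put $r=\lfloor n/5\rfloor$. The lower bound is trivial for $r=0$. Otherwise take variables $a_{i1},\dots,a_{i4},b_i$ for $1\le i\le r$. Define an M-subspace by
$$a_{i1}+a_{i2}+a_{i3}+a_{i4}+b_i=0\qquad(1\le i\le r),$$
and an L-subspace by $a_{i1}=\dots=a_{i4}$ for all $i$ and $b_i=a_{i+1,1}$ for $i<r$. They meet in a line on which $b_r=(-4)^ra_{11}$, so $\gamma_{1,1}(n)\ge4^r$.

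In the Appendix we prove that $\gamma_{1,1}(n)\le\frac{\sqrt5}{2}\,4^{n/5}$. Theorem 2.2 gives both bounds, as $4\sqrt5<9$. □

### 4.2 Totally unimodular constraints

For a separable convex objective and a totally unimodular matrix, steps in $\{0,\pm1\}^n$ suffice. This fails for both classes of discrete convex functions, already under flow conservation constraints.

**Theorem 4.2.** *Let $(k,\ell)$ be $(1,0)$ or $(0,1)$, and let $n\ge4$. Every totally unimodular matrix $A$ with $n$ columns satisfies $\rho_{k,\ell}(A)\le4n^3\,3^{n/3}$. For the incidence matrix $A$ of some digraph with $n$ arcs, $\rho_{k,\ell}(A)\ge3^{\lfloor(n-1)/3\rfloor}$.*

*Proof.* Let $\mathcal P$ be the subpartition defining a circuit. A circuit of type $(1,0)$ spans the kernel of $A$ with the rows $\chi_X^\top$ $(X\in\mathcal P)$ appended. A circuit of type $(0,1)$ equals $\sum_Xt_X\chi_X$, where the primitive vector $t$ spans the kernel of the matrix with columns $A\chi_X$.

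In either case, expand a minor by multilinearity, using $\chi_X=\sum_{i\in X}\chi_i$. There are at most $\prod_X|X|$ terms, each equal to $0$ or $\pm1$. Since $s\le3^{s/3}$ for every positive integer $s$, we obtain $\gamma_{k,\ell}(A)\le3^{n/3}$.

For the lower bound put $r=\lfloor(n-1)/3\rfloor$, and take variables $a_0$ and $a_i,b_i,c_i$ for $1\le i\le r$. Impose the following equations for $1\le i\le r$.

| Type | Rows of $Ax=\mathbf 0$ | Subspace |
|---|---|---|
| $(1,0)$ | $b_i-a_i=0,\quad a_{i-1}-b_i+c_i=0$ | $a_i+b_i+c_i=0$ |
| $(0,1)$ | $a_i+b_i+c_i-a_{i-1}=0$ | $a_i=b_i=c_i$ |

Each column of $A$ has at most one $+1$ and at most one $-1$. Appending the negative of the sum of the rows gives an incidence matrix with the same kernel. In both cases the solutions form a line on which $a_{i-1}=3a_i$, so $\gamma_{k,\ell}(A)\ge3^r$. Now apply Theorem 2.2. □

## 5 Proof of the Reduction

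### 5.1 General case

The upper bound in Theorem 2.2 rests on a property that the two classes share. The vector from a point to a minimizer splits into elementary moves, none of which increases the function when taken alone.

**Lemma 5.1.** *Let $f$ be M♮-convex (resp. L♮-convex) with finite domain. Let $z\in\operatorname{dom}f$, and let $\bar x\in\mathbf{R}^n$ minimize $\bar f$. Then there is a set $D$ of at most $2n^2$ nonzero real vectors such that*

$$\bar x-z=\sum_{d\in D}d,\qquad \bar f(z+d)\le f(z)\quad(d\in D),$$

*and every subset of $D$ spans an M-subspace (resp. L-subspace).*

We prove this in Sections 5.2 and 5.3, after deriving its consequences.

**Lemma 5.2.** *Let $f=\sum_sf_s\in\mathcal F_{k,\ell}$, where each summand has finite domain. Let $z\in\operatorname{dom}f$ satisfy $f(z+g)>f(z)$ for all circuits $g$ of type $(k,\ell)$. If $\bar x$ minimizes $\sum_s\bar f_s$ on $\{x\in\mathbf{R}^n\mid Ax=Az\}$, then*

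$$\|\bar x-z\|_\infty\le2(k+\ell)\,n^3\,\gamma_{k,\ell}(A).$$

*Proof.* The functions $\bar f_s$ are polyhedral, so there are subgradients $p_s\in\partial\bar f_s(\bar x)$ whose sum is orthogonal to $\ker A$. Subtracting $p_s^\top x$ from each $f_s$ changes $f$ by a constant on the feasible set. We may thus assume that $\bar x$ minimizes every $\bar f_s$. Let $D_s$ be given by Lemma 5.1.

Consider the following homogeneous linear conditions on $\mu=(\mu_{s,d}\mid d\in D_s)$:

$$u(\mu):=\sum_{d\in D_s}\mu_{s,d}\,d\ \text{ does not depend on }s,\qquad Au(\mu)=\mathbf 0. \tag{5.1}$$

The nonnegative solutions form a pointed cone containing $\mathbf 1$, and $u(\mathbf 1)=\bar x-z$. By Carathéodory's theorem, $\mathbf 1$ is a sum of at most $2(k+\ell)n^2$ vectors on extreme rays. It suffices to show that each such summand $\mu$ satisfies $\|u(\mu)\|_\infty\le n\gamma_{k,\ell}(A)$.

Assume $u(\mu)\ne\mathbf 0$, and put $D'_s=\{d\mid\mu_{s,d}>0\}$. By extremality, every real solution $\nu$ of (5.1) supported within the support of $\mu$ is a multiple of $\mu$. This has two consequences.

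First, each $D'_s$ is linearly independent, since a dependence would give such a solution $\nu\ne\mathbf 0$ with $u(\nu)=\mathbf 0$. Hence $|D'_s|\le n$.

Second, every vector in $\ker A\cap\bigcap_s\operatorname{span}D'_s$ equals $u(\nu)$ for such a solution, and is therefore a multiple of $u(\mu)$. Hence $u(\mu)=\alpha g$ for a circuit $g$ and a real number $\alpha>0$.

Suppose that $\alpha\ge n$. Since $\mu\le\mathbf 1$, the coefficients in $g=\sum_{d\in D'_s}(\mu_{s,d}/\alpha)d$ have sum at most 1. So $z+g$ is a convex combination of $z$ and the points $z+d$, which gives $f_s(z+g)=\bar f_s(z+g)\le f_s(z)$ for every $s$. This contradicts the hypothesis. Thus $\alpha<n$. □

*Proof of the upper bound in Theorem 2.2.* Let $z$ be nonoptimal in (2.1). Choose a feasible $w$ with $f(w)<f(z)$ and with $\|w-z\|_1$ minimum. We bound $\|w-z\|_\infty$, and may assume that it exceeds $\gamma_{k,\ell}(A)$.

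Restrict all summands to the box with corners $z$ and $w$. To one summand add $\varepsilon\|x-z\|_1$, which is affine on this box. For small $\varepsilon>0$, the choice of $w$ ensures that $f(w)<f(z)<f(x)$ for all other feasible $x$. As $w-z$ is not a circuit, both $z$ and $w$ satisfy the hypothesis of Lemma 5.2. Apply the lemma to both points with the same $\bar x$, and use the triangle inequality. □

### 5.2 L-convex functions

We prove Lemma 5.1 for L♮-convex $f$. Put $y=\bar x-z$. Let $a_1<a_2<\cdots$ be the distinct positive entries of $y$, and put $a_0=0$. Include in $D$ the vectors $(a_t-a_{t-1})\chi_{X_t}$, where $X_t=\{i\mid y_i\ge a_t\}$. Include also the negatives of the vectors obtained in this way from $-y$.

Then $D$ has at most $n$ members, and their sum is $y$. Their supports form a laminar family, so every subset of $D$ spans an L-subspace. For $d\in D$, the vectors $d$ and $y-d$ are L-compatible. Theorem 2.1 gives
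$$\bar f(z+d)+\bar f(\bar x-d)\le f(z)+\bar f(\bar x).$$
Since $\bar x$ is a minimizer, $\bar f(z+d)\le f(z)$. □

### 5.3 M-convex functions

We prove Lemma 5.1 for M♮-convex $f$. After adjoining $x_0$, we may regard $f$ as an M-convex function with index set $\tilde V=\{0\}\cup V$. For distinct $i,j\in\tilde V$, define

$$c(i,j)=\max\{t\in\mathbf{Z}_+\mid f(z+t(\chi_j-\chi_i))\le f(z)\}.$$

We shall show that every minimizer $x^*$ of $f$ satisfies

$$z(X)-x^*(X)\le\sum_{i\in X,\ j\notin X}c(i,j)\qquad(X\subseteq\tilde V). \tag{5.2}$$

This implies the lemma, as follows. Since $\bar x$ is a convex combination of minimizers of $f$, it satisfies (5.2) too, and $\bar x(\tilde V)=z(\tilde V)$. These are the conditions of Gale's theorem [4] for the existence of a flow $\lambda$ with
$$0\le\lambda_{ij}\le c(i,j),\qquad\bar x-z=\sum_{i,j}\lambda_{ij}(\chi_j-\chi_i).$$
Let $D$ consist of the nonzero terms of this sum, with coordinate 0 deleted. There are at most $n(n+1)\le2n^2$ of them, and $\bar f(z+d)\le f(z)$ by convexity. A subset of $D$ defines a graph on $\tilde V$, and it spans the M-subspace given by the components that do not contain 0.

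To prove (5.2), fix $X$. Call $w\in\operatorname{dom}f$ *blocked* if $f(w-\chi_i+\chi_j)>f(w)$ for all $i\in X$ and $j\notin X$.

**Lemma 5.3.** *If $w$ is blocked, then $w(X)\le x^*(X)$ for every minimizer $x^*$ of $f$.*

*Proof.* Suppose otherwise. We may assume that $w$ has the least value of $f$ among the blocked points with the same sum over $X$. Choose $a,b\in X$, possibly equal, so that $w'=w-\chi_a+\chi_b$ has the least possible value of $f$.

We claim that $w'$ is blocked. Let $i\in X$, $j\notin X$, and $y=w'-\chi_i+\chi_j\in\operatorname{dom}f$. By (M-EXC) for $y$, $w$ and the index $j$, some $l\in\{a,i\}$ satisfies
$$f(y)+f(w)\ge f(y-\chi_j+\chi_l)+f(w+\chi_j-\chi_l).$$
The first point on the right is $w-\chi_i+\chi_b$ or $w-\chi_a+\chi_b$, so its value is at least $f(w')$. The second has value greater than $f(w)$. Hence $f(y)>f(w')$, which proves the claim. By the choice of $w$ we now have $f(w')\ge f(w)$. So no exchange within $X$ decreases $f$ at $w$.

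Among the minimizers with $x^*(X)<w(X)$, take one nearest to $w$ in the $\ell_1$-norm. Pick $i\in X$ with $w_i>x^*_i$. By (M-EXC), some $j$ with $w_j<x^*_j$ satisfies
$$f(w-\chi_i+\chi_j)+f(x^*+\chi_i-\chi_j)\le f(w)+f(x^*).$$
The first term is at least $f(w)$, strictly so if $j\notin X$, and the second is at least $f(x^*)$. Therefore $j\in X$, and $x^*+\chi_i-\chi_j$ is a nearer minimizer with the same sum over $X$. This is a contradiction. □

Now put
$$B=\{x\mid x_i\le z_i\ (i\in X),\ \ x_j\ge z_j\ (j\notin X)\}.$$
Among the minimizers of $f$ on $B$, choose $w$ with $w(X)$ least. This point is blocked. By Lemma 5.3, inequality (5.2) will follow once we show that

$$z_i-w_i\le\sum_{j\notin X}c(i,j)\qquad(i\in X). \tag{5.3}$$

For this we use repeated exchanges at a fixed index, as in the proof of the proximity theorem of Moriguchi, Murota and Shioura [11].

Fix $i\in X$ and start from $y=z$. Throughout the process, $y$ lies in the box with corners $z$ and $w$. While $y_i>w_i$, apply (M-EXC) to $y$, $w$ and $i$. The resulting index $j$ has $y_j<w_j$, so $j\notin X$ and $w+\chi_i-\chi_j\in B$. The minimality of $w$ gives $f(y-\chi_i+\chi_j)\le f(y)$, and we replace $y$ by $y-\chi_i+\chi_j$. If $t_j$ denotes the number of steps that use $j$, then $\sum_{j\notin X}t_j=z_i-w_i$.

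It remains to show that $t_j\le c(i,j)$. Put $e=\chi_j-\chi_i$, and assume inductively that $f(z+te)\le f(z)$, where $0\le t<t_j$. The $(t+1)$st step that uses $j$ starts at a point $y=z+te+u$, where $u$ is a sum of vectors $\chi_l-\chi_i$. The vectors $e$ and $u$ are M-compatible: both have nonpositive sum over any set containing $i$, and nonnegative sum over any other set. Theorem 2.1, applied at $z+te$, gives
$$f(z+(t+1)e)-f(z+te)\le f(y+e)-f(y)\le0 .$$
Hence $f(z+t_je)\le f(z)$. This proves (5.3) and completes the proof of Lemma 5.1. □

## 6 Concluding Remarks

Theorem 3.1 determines the base of the exponential only as $k\to\infty$. For $k=3$ it places the base between $2^{1/3}$ and $\sqrt3$, and the exact value is not determined here for any fixed $k\ge3$. Because $c_q$ depends on $q$, the theorem does not settle the range in which $k$ grows like a power of $n$.

We have not optimized the factor $n^3$ in Theorem 2.2. Finally, our lower bounds concern optimality criteria and augmentation methods that use one set of steps for a whole class of functions. They do not bound the running time of other algorithms.

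## Appendix: Circuits of Type (1,1)

We prove that $\gamma_{1,1}(n)^2\le\frac54\omega^n$, where $\omega=16^{1/5}$. Note that
$$\omega>1.74,\quad\omega^2>3,\quad\omega^3>5.27,\quad\omega^4>9.1,\quad\omega^5=16,\quad\omega^6>27.$$

**Lemma A.1.** *Suppose that each edge $ij$ of a tree carries an equation $ax_j+bx_i=0$, with positive integers $a,b$ depending on the edge. Let $s$ be the sum of all these coefficients. Then a primitive solution $u$ satisfies $\|u\|_2^2\le\frac54\omega^s$.*

*Proof.* For an integer $y$ and an integer vector $u$, define
$$\psi(y)=1+\tfrac1{10}[\,2\nmid y\,]+\tfrac3{20}[\,3\nmid y\,],\qquad\Phi(u)=\sum_i\psi(u_i)u_i^2,$$
where a bracket is 1 if its condition holds and 0 otherwise. Then $1\le\psi\le\frac54$, and $\psi(\alpha y)\le\psi(y)$ for every integer $\alpha$.

Start with a vertex at which the solution has the largest absolute value, and rebuild the tree by adding one leaf at a time. Let $u$ be the primitive solution on the current subtree. Initially $\Phi(u)=\frac54$. It suffices to show that attaching a leaf $j$ to $i$, with equation $ax_j+bx_i=0$, multiplies $\Phi$ by at most $\omega^{a+b}$.

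The new primitive solution is $(\alpha u,y)$, where
$$\alpha=a/\gcd(a,bu_i),\qquad y=-\alpha bu_i/a.$$
We have $|y|\le b|u_i|$. By the choice of the first vertex, we also have $|y|\le\alpha\|u\|_\infty$. Put $\beta=\min(\alpha,b)$ and $\sigma=\alpha+\beta\le a+b$. Then $\Phi$ is multiplied by at most

$$\alpha^2+\tfrac54\beta^2\ \le\ (\sigma-1)^2+\tfrac54 . \tag{A.1}$$

The inequality holds because the difference of its two sides is $(\beta-1)\big(2\alpha-\frac{\beta+9}{4}\big)$, which is nonnegative for integers $\alpha\ge\beta\ge1$.

The right side of (A.1) is at most $\omega^\sigma$ for $\sigma=2,3,6$. For $\sigma\ge6$ it grows by a factor less than $1.5$ at each step, so the same bound continues to hold. For $(\alpha,\beta)=(2,2)$ and $(3,2)$, the left side is $9\le\omega^4$ and $14\le\omega^5$, respectively.

There remain the cases $\alpha\in\{3,4\}$ with $b=1$. If $a\ne\alpha$, then $a\ge2\alpha$, and (A.1) is less than $\omega^7\le\omega^{a+b}$.

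If $a=\alpha$, then $y=-u_i$, and $u_i$ is coprime to $\alpha$. Hence $\alpha^2\big(\psi(u_i)-\psi(\alpha u_i)\big)$ equals $\frac{27}{20}$ or $\frac{16}{10}$. Both numbers exceed $\frac54$, so the decrease of $\psi$ at $i$ pays for the new term $\psi(y)y^2$. Thus $\Phi$ is multiplied by at most $\alpha^2\le\omega^{\alpha+1}$. □

Now let $g$ be a circuit of type $(1,1)$ for $A=0$. Let its M-subspace and L-subspace be defined by $\mathcal P$ and $\mathcal Q$, and write $g=\sum_{Y\in\mathcal Q}t_Y\chi_Y$. The primitive vector $t$ spans the kernel of the matrix $(|X\cap Y|)_{X\in\mathcal P,\,Y\in\mathcal Q}$, whose entries are nonnegative and have sum at most $n$.

Delete the columns with $t_Y=0$, and then delete redundant rows. We obtain an $(r-1)\times r$ matrix of full row rank. Its kernel is spanned by $t$, which now has no zero entry. In particular, every row has at least two nonzero entries.

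Regard the rows with exactly two nonzero entries as edges on the set of columns. They form a forest, since the independent rows of a cycle would force $t$ to vanish on that cycle. Let the forest have $c$ components, counting isolated vertices. Let $u_1,\dots,u_c$ be their primitive solutions, extended by zeros.

There are exactly $c-1$ other rows $b_1^\top,\dots,b_{c-1}^\top$. We have $t=\sum_j\alpha_ju_j$, where $\alpha$ is a primitive integer vector spanning the kernel of the $(c-1)\times c$ matrix $(b_i^\top u_j)$. The $u_j$ have disjoint supports and so are orthogonal. After normalizing them, Hadamard's inequality applied to the rows of a maximal minor gives
$$|\alpha_j|\le\prod_i\|b_i\|_2\prod_{j'\ne j}\|u_{j'}\|_2.$$
Consequently,

$$\|g\|_\infty^2\le\prod_{i=1}^{c-1}\|b_i\|_2^2\ \prod_{j=1}^{c}\|u_j\|_2^2. \tag{A.2}$$

Each $b_i$ has at least three positive entries. If their sum is $s$, then
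$$\|b_i\|_2^2\le(s-2)^2+2\le\tfrac45\,\omega^s.$$
The last inequality is checked directly for $s=3,4,5$. From $s=5$ onward, its left side grows by a factor at most $18/11<\omega$ at each step.

Substituting this bound and Lemma A.1 into (A.2), we conclude that
$$\|g\|_\infty^2\le\left(\tfrac45\right)^{c-1}\left(\tfrac54\right)^{c}\omega^n=\tfrac54\,\omega^n. \qquad\square$$
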